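# A universal clause for flexible coinductive logic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coclauses select an interpretation of a logic program between the inductive and the coinductive one, and flexible coSLD resolution is complete for its regular part. We determine what lies beyond that part. For every finite signature containing zero and successor, we construct one binary clause, using one fresh binary symbol, whose inductive semantics is empty and whose coinductive semantics is total. Adding a single cofact defines, through a fixed wrapping of the input, any $\Sigma^1_1$ set of possibly infinite terms. No program with coclauses defines more. Hence there are two-line programs for which truth of rational ground atoms is $\Sigma^1_1$-complete, and for which a true atom has no hyperarithmetical proof tree admitted by the cofact. Among programs with one binary clause and one cofact, the construction is optimal in three respects: truth of rational ground atoms becomes arithmetical if the atoms are finite, if the clause has no existential variables, or if the cofact has no repeated variable.

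## 1 Introduction

Resolution does not find every atom that a logic program with coclauses makes true (Dagnino et al. 2020).

Consider the program on the left of Figure 1. It has one clause and one cofact, and every ground instance of $p(X)$ belongs to its declarative semantics. However, the proof tree of $p(\mathsf z)$ never repeats an atom, so resolution, which looks for cycles, does not succeed on it.

$$
\begin{array}{lcl@{\qquad\qquad}lcl}
p(X)&\leftarrow&p(\mathsf s(X)) & p(X,Y)&\leftarrow&p([B,\mathbf G|X],\mathbf K)\\
p(X)&\Leftarrow& & p(L,\mathbf H)&\Leftarrow&
\end{array}
$$

*Figure 1. Left: the example of incompleteness given by Dagnino et al. Right: the programs of this paper. The finite terms $\mathbf G$ and $\mathbf K$ are fixed, and only the finite term $\mathbf H$ varies.*

Dagnino, Ancona and Zucca use this example to motivate their main theorem: flexible coSLD resolution is sound and complete for the semantics restricted to regular proof trees. They suggest combining coclauses with lazy infinite derivations to go further. The example itself is easy to handle by other means, so one may hope for a complete method at least for programs of this small shape.

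We show that this shape is as expressive as the whole language. Fix a finite signature containing zero and successor, add a fresh list constructor, and let $\Omega$ be the solution of $\Omega=[\Omega|\Omega]$. Our main result provides $\mathbf G$ and $\mathbf K$ such that, as $\mathbf H$ varies, the sets

$$\{x\mid p([x|\Omega],\Omega)\text{ is true in the program on the right of Figure 1}\}$$

are exactly the $\Sigma^1_1$ sets of ground terms over the original signature. These are also exactly the sets definable by arbitrary programs with coclauses. Thus all the programming can be done in one cofact.

This limits any extension of the completeness theorem. For ordinary coinductive programs on the complete Herbrand base, truth of rational ground atoms is not semi-decidable in general (Ancona and Dovier 2015), but it is always $\Pi^0_1$. With one clause and one cofact it can be $\Sigma^1_1$-complete. Neither computable infinite derivations with an arithmetical correctness condition nor effective proof systems with an $\omega$-rule can capture it.

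The difficulty is that a single clause offers no alternatives and no auxiliary predicates. Moreover, it must generate both the infinite proof tree and the finite derivations which validate its nodes. In our construction, a finite derivation runs a machine *backwards*, from the cofact towards the query. Once the machine has inspected the input, its whole configuration can be instantiated to $\Omega$. This erases the differences between runs, so infinitely many of them can validate one proof tree.

Section 2 recalls the background and Section 3 defines the clause. Section 4 contains the main theorem, Section 5 treats optimality and two variants, and Section 6 discusses related work. Proofs not given in the text are in the Appendix.

## 2 Logic programs with coclauses

**Terms.** Signatures are finite and there are no built-in predicates. Terms and atoms are possibly infinite trees. They are *rational* if they have finitely many distinct subtrees, and *linear* if no variable occurs twice. We write $T_{\mathcal F}$ for the compact space of ground terms over a signature $\mathcal F$.

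Every solvable set of equations between terms has a most general solution. For finitely many equations between rational terms, solvability is decidable, and this solution is rational and computable (see Courcelle 1983). The usual construction also works for infinite sets of equations. Take the least equivalence on subterms which contains the equations and relates corresponding arguments of related non-variable terms, and unfold each class into a term.

**Semantics.** A *logic program with coclauses* is a pair $\langle P,P_{co}\rangle$ of finite sets of definite clauses made of finite atoms. The elements of $P_{co}$ are written with $\Leftarrow$, and are called *cofacts* if their body is empty.

A set of ground atoms is a *comodel* of $P$ if each of its elements is the head of a ground instance of a clause whose body is in the set. Let $\mathrm{Ind}(P)$ be the least model of $P$, and $\mathrm{CoInd}(P)$ its largest comodel.

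- The *declarative semantics* $\mathrm{Flex}(P,P_{co})$ is the largest comodel of $P$ included in $\mathrm{Ind}(P\cup P_{co})$.
- The *regular semantics* $\mathrm{Reg}(P,P_{co})$ is the union of the finite comodels of $P$ included in $\mathrm{Ind}(P\cup P_{co})$.

By Theorems 6.2 and 6.3 of Dagnino et al. (2020), flexible coSLD resolution succeeds on a rational ground atom, presented by equations, iff the atom is in $\mathrm{Reg}(P,P_{co})$.

**Two-line programs.** A *two-line program* has one predicate, one clause with exactly one body atom, and one cofact. Write $A\to A'$ if $A\leftarrow A'$ is a ground instance of the clause. A *chain* is a sequence $A_0\to A_1\to\cdots$.

Let $I_k$ be the set of atoms starting a chain of $k$ steps which ends in an instance of the cofact. Then $\mathrm{Ind}(P\cup P_{co})=\bigcup_k I_k$. The proof trees in $P$ are the infinite chains, and we call one *admissible* if all its atoms are in $\bigcup_k I_k$. An atom belongs to $\mathrm{Flex}(P,P_{co})$ iff it starts an admissible chain.

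**$\Sigma^1_1$ sets.** A set is (lightface) $\Sigma^1_1$ if it is defined by an arithmetical condition preceded by existential quantifiers over functions $\mathbb N\to\mathbb N$. Here terms are viewed as labellings of positions.

For $d\ge1$, let $x{\restriction}d$ be the linear term obtained from $x$ by replacing the subterms at depth $d$ with distinct variables, taken up to renaming. For a sequence of numbers $\alpha$, let $\alpha{\restriction}d=\alpha_1\ldots\alpha_d$. A *specification* is a decidable set $W$ of pairs of the form $(x{\restriction}d,\alpha{\restriction}d)$, closed under decreasing $d$. We call $\alpha$ a *witness* for $x$ if $(x{\restriction}d,\alpha{\restriction}d)\in W$ for all $d\ge1$.

We use three classical results of Kleene (see Rogers 1967, Chapter 16).

- From a $\Sigma^1_1$ definition of $\mathcal S\subseteq T_{\mathcal F}$ one can compute a specification such that $x\in\mathcal S$ iff $x$ has a witness.
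- Existence of an infinite branch in a computable subtree of $\mathbb N^*$ is $\Sigma^1_1$-complete.
- Some such tree has infinite branches, but no hyperarithmetical one.

## 3 The universal clause

Fix a signature $\mathcal F$ containing a constant $\mathsf z$ and a unary symbol $\mathsf s$, and put $\underline n=\mathsf s^n(\mathsf z)$. We work over $\mathcal F$ extended with a fresh binary symbol $[\cdot|\cdot]$, and use Prolog list notation. The tuple $\langle t_1,\ldots,t_n\rangle$ abbreviates $[t_1,\ldots,t_{n-1}|t_n]$. Each occurrence of $\_$ is a fresh variable, and $\bullet$ abbreviates $[\_|\_]$.

A term is *pure* if its only function symbol is $[\cdot|\cdot]$. Replacing all variables of a pure term by $\Omega$ gives $\Omega$. Note also that $\Omega$ is an instance of $\bullet$, whereas no term in $T_{\mathcal F}$ is.

**Commands.** A *datum* is a ground pair of a list and a stack. The list is read as a sequence of *cells*, each made of two consecutive elements, its *slot* and its *tool*.

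Tools supply the symbols of $\mathcal F$. For $f\in\mathcal F$ of arity $n\geq 0$, and for an extra index $*$, put

$$\mathbf G_f=\langle[Z_n,\ldots,Z_1|Z_0],\ [f(Z_1,\ldots,Z_n)|Z_0]\rangle,\qquad \mathbf G_*=\langle Z_0,[Z_1|Z_0]\rangle .$$

Each pair describes an operation on stacks: applying $f$ to the top elements, or pushing an arbitrary term. Let $\mathbf G$ be the tuple of all these pairs, with variables renamed apart. A cell is *genuine* if its tool is an instance of $\mathbf G$.

Figure 2 assigns two pure terms $\lambda_c,\rho_c$ to each *command* $c$. We say that $c$ *takes* the datum $v$ to $v'$ if $(v,v')$ is a ground instance of $(\lambda_c,\rho_c)$.

$$
\begin{array}{l|l|l}
c&\lambda_c&\rho_c\\\hline
\mathit{idle}&\langle[\bullet,\_,\bullet,\_|L],\ S\rangle&\langle L,S\rangle\\
\mathit{build}_f&\langle[\bullet,\langle\_,\ldots,\langle S,S'\rangle,\ldots,\_\rangle,\bullet,\_|L],\ S\rangle&\langle L,S'\rangle\\
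\mathit{put}&\langle[[V|\_],\_,\bullet,\_|L],\ [V|S]\rangle&\langle L,S\rangle\\
\mathit{out}&\langle[\bullet,\_,V,\_|L],\ [V|S]\rangle&\langle L,S\rangle
\end{array}
$$

*Figure 2. Commands. In $\mathit{build}_f$, for $f\in\mathcal F\cup\{*\}$, the pair $\langle S,S'\rangle$ occupies the position of $\mathbf G_f$ in $\mathbf G$.*

Every command consumes exactly two cells and does not inspect the rest of the list. The only slot which can hold a term with root in $\mathcal F$ is the second slot of $\mathit{out}$.

For a finite linear term $u$ over $\mathcal F$, define a word of commands by

$$\mathit{code}(Z)=\mathit{build}_*,\qquad \mathit{code}(f(u_1,\ldots,u_n))=\mathit{code}(u_1)\cdots\mathit{code}(u_n)\,\mathit{build}_f .$$

**Control.** Commands are issued by a *queue machine*, whose states and letters are both numbered $1,\ldots,n$. A configuration is a state together with a nonempty word. The transition table assigns to each state $q$ and letter $a$ a triple $(c,q',\zeta)$. The configuration $(q,a\xi)$ then *emits* the command $c$ and moves to $(q',\xi\zeta)$.

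We fix one machine with the following property. Given an algorithm enumerating a finite or infinite sequence $w_1,w_2,\ldots$ of words of commands, one can compute a configuration whose run is infinite and emits

$$\mathit{idle}^{t_1}\,w_1\ \mathit{idle}^{t_2}\,w_2\cdots$$

for some numbers $t_i$. If the sequence is finite, the run ends by emitting $\mathit{idle}$ forever.

Such a machine is obtained by the standard simulation of a universal Turing machine. The tape is kept in the queue, which is rotated once per simulated step while $\mathit{idle}$ is emitted. Whenever the next $w_i$ has been written on the tape, an extra rotation emits its letters at consecutive steps.

**The clause.** We represent a state or letter $i$ by the *selector*

$$\mathit{sel}_i=\langle\langle Z_1,\ldots,Z_n\rangle,Z_i\rangle ,$$

with fresh variables at each occurrence. A ground term $\langle\langle t_1,\ldots,t_n\rangle,t\rangle$ is an instance of $\mathit{sel}_i$ iff $t=t_i$. For a configuration $\kappa=(q,a_1\ldots a_h)$ and a term $t$, put

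$$\mathit{rep}(\kappa,t)=\langle \mathit{sel}_q,\ [\mathit{sel}_{a_1},\ldots,\mathit{sel}_{a_h}|E],\ E,\ t\rangle ,$$

with $E$ fresh. For a datum $v$, let $\mathrm{Rep}(\kappa,v)$ be the set of ground instances of $\mathit{rep}(\kappa,v)$.

If the table assigns $(c,q',b_1\ldots b_r)$ to $q$ and $a$, put

$$\mathbf e_{q,a}=\langle F',\ [\mathit{sel}_{b_1},\ldots,\mathit{sel}_{b_r}|E'],\ \lambda_c,\ \langle \mathit{sel}_{q'},F',E',\rho_c\rangle\rangle .$$

Different entries use disjoint variables. Let $\mathbf r_q=\langle\mathbf e_{q,1},\ldots,\mathbf e_{q,n}\rangle$ and $\mathbf T=\langle\mathbf r_1,\ldots,\mathbf r_n\rangle$. With new variables $R,F,E,D,Y$, put

$$\mathbf K=\big\langle\ \langle\mathbf T,R\rangle,\ \ [\,\langle R,\langle F,E,D,Y\rangle\rangle\,|\,F\,],\ \ E,\ \ D\ \big\rangle .$$

The term $\mathbf K$ is pure. We write $m\rhd m'$ if $(m,m')$ is a ground instance of $(\mathbf K,Y)$.

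**Definition 3.1.** The program $U$ consists of the clause

$$p(X,Y)\leftarrow p([B,\mathbf G|X],\mathbf K),$$

where $X$, $B$, $\mathbf G$ and $\mathbf K$ have pairwise disjoint variables. For $x\in T_{\mathcal F}$, we put $\mathit{query}(x)=p([x|\Omega],\Omega)$.

Thus $p(l,m)\to p(l',m')$ iff $l'$ is $l$ prefixed by one genuine cell and $m'\rhd m$. There are no facts and the head matches everything, so $\mathrm{Ind}(U)$ is empty and $\mathrm{CoInd}(U)$ contains every ground $p$-atom.

## 4 Universality

We first state the main theorem and its consequences for completeness, and then reduce it to four lemmas.

**Theorem 4.1 (Universality).** Let $\mathcal F$ be a finite signature containing $\mathsf z$ and $\mathsf s$. For $\mathcal S\subseteq T_{\mathcal F}$, the following are equivalent.

1. $\mathcal S$ is $\Sigma^1_1$.
2. $\mathcal S=\{x\in T_{\mathcal F}\mid q(x)\in\mathrm{Flex}(P,P_{co})\}$ for some predicate $q$ and some program with coclauses over a finite extension of $\mathcal F$.
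3. $\mathcal S=\{x\in T_{\mathcal F}\mid \mathit{query}(x)\in\mathrm{Flex}(U,\{C\})\}$ for some cofact $C$.

The cofact can be computed from the definition in (1) or the program in (2). For this cofact and rational $x$, the truth of $\mathit{query}(x)$ is unchanged if the Herbrand base is restricted to rational atoms.

**Limits to completeness.** No atom $\mathit{query}(x)$ is in the regular semantics. Indeed, $x$ is the last list element different from $\Omega$, and its position increases along every chain. The next result shows that no effective method can fill this gap.

**Corollary 4.1 (Lower bound).**

1. There is a cofact $C$ such that the set of rational atoms in $\mathrm{Flex}(U,\{C\})$ is $\Sigma^1_1$-complete.
2. There is a cofact $C$ such that $\mathit{query}(\mathsf z)\in\mathrm{Flex}(U,\{C\})$, but no admissible chain starting from this atom is hyperarithmetical.

A $\Sigma^1_1$-complete set is not $\Pi^1_1$. Hence no method which proves a $\Pi^1_1$ set of rational atoms is sound and complete for the program in (1). This covers semi-algorithms, computable infinite derivations subject to an arithmetical correctness condition, and effective proof systems with well-founded derivations and an $\omega$-rule.

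**Proof technique.** The first lemma says that $\rhd$ runs the machine, and that a run can be absorbed into $\Omega$ as soon as its datum is $\Omega$. The second describes the building commands.

**Lemma 4.1 (Simulation).** Suppose that $\kappa$ emits $c$ and moves to $\kappa'$.

1. If $m\in\mathrm{Rep}(\kappa,v)$ and $m\rhd m'$, then $c$ takes $v$ to some $v'$ with $m'\in\mathrm{Rep}(\kappa',v')$.
2. If $c$ takes $v$ to $v'$ and $m'\in\mathrm{Rep}(\kappa',v')$, then $m\rhd m'$ for some $m\in\mathrm{Rep}(\kappa,v)$.
3. $\Omega\rhd\Omega$, and $\Omega\in\mathrm{Rep}(\kappa,v)$ iff $v=\Omega$.

**Lemma 4.2 (Building terms).** Let $u$ be a finite linear term over $\mathcal F$. The stacks obtainable from a stack $st$ by executing $\mathit{code}(u)$ on some sequence of genuine cells are exactly the stacks $[u'|st]$, with $u'$ a ground instance of $u$.

Now fix a specification $W$. To each $(u,\sigma)\in W$, with $\sigma=\sigma_1\ldots\sigma_d$, associate the *block*

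$$\mathit{code}(u)\ \mathit{code}(\underline{\sigma_1})\cdots\mathit{code}(\underline{\sigma_d})\ \mathit{put}^d\ \mathit{out}.$$

On genuine cells, this block pushes an instance of $u$ and the $d$ numerals. It then pops $\underline{\sigma_d},\ldots,\underline{\sigma_1}$ and the instance of $u$, matching each against a slot, and so restores the original stack.

Let $\kappa_0$ be a configuration which emits the block of each pair in $W$ exactly once, and otherwise only $\mathit{idle}$. Let $C_W$ be the cofact

$$p\big(L,\ \mathit{rep}(\kappa_0,\langle L,S\rangle)\big)\Leftarrow$$

A chain creates one cell per step, whereas the machine consumes two. Starting from the cofact, the machine therefore reaches the input halfway through the chain. In the remaining half, next to the query, its configuration can be $\Omega$. The next two lemmas, both about $\langle U,\{C_W\}\rangle$, make this precise.

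**Lemma 4.3 (From proof trees to witnesses).** Let $x\in T_{\mathcal F}$. From any admissible chain starting with $\mathit{query}(x)$, one can compute a witness for $x$.

**Lemma 4.4 (From witnesses to proof trees).** If $x\in T_{\mathcal F}$ has a witness, then $\mathit{query}(x)$ starts an admissible chain. If $x$ is rational, all atoms of the chain can be taken rational.

*Proof of Theorem 4.1.* (1)$\Rightarrow$(3). Take a specification $W$ for $\mathcal S$, put $C=C_W$, and apply Lemmas 4.3 and 4.4.

(3)$\Rightarrow$(2). Add the fact $eq(X,X)$ and the clause $q(X)\leftarrow eq(V,[V|V]),\,p([X|V],V)$. This does not affect $p$, and the first body atom holds iff $V=\Omega$.

(2)$\Rightarrow$(1). An atom is in $\mathrm{Flex}(P,P_{co})$ iff it has a proof tree in $P$ together with a finite proof tree in $P\cup P_{co}$ for each node. These data, including the substitutions used, consist of countably many terms and finite objects, so one function $\mathbb N\to\mathbb N$ codes them. Equality of terms is $\Pi^0_1$, hence correctness of the data is arithmetical.

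All these translations are effective. For the last claim, the semantics over rational atoms is included in the unrestricted one. Conversely, if $x\in\mathcal S$ is rational, Lemma 4.4 gives an admissible chain of rational atoms. Membership of each of them in some $I_k$ amounts to solvability of finitely many equations between rational terms. These then have a rational ground solution. ∎

*Proof of Corollary 4.1.* For (1), apply the theorem to the set of numerals of a $\Sigma^1_1$-complete set of numbers. The upper bound follows from the argument for (2)$\Rightarrow$(1). For (2), take a computable tree with infinite branches but no hyperarithmetical one. Let $W$ consist of the pairs $(\mathsf z,\sigma)$ with $\sigma$ a nonempty node of the tree, and apply Lemmas 4.3 and 4.4. ∎

## 5 Optimality and variants

**Optimality.** The construction uses an infinite query, variables occurring only in the body of the clause (*existential* variables), and repeated variables in the cofact. For ground queries, none of the three can be avoided.

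**Theorem 5.1 (Optimality).** Let $\langle P,P_{co}\rangle$ be a two-line program.

1. If $\mathrm{Flex}(P,P_{co})$ contains a finite atom, then it is the set of ground instances of finitely many rational atoms. In particular, its set of finite atoms is always decidable.
2. If the clause has no existential variables, then the set of rational atoms in $\mathrm{Flex}(P,P_{co})$ is $\Pi^0_2$.
3. If the cofact is linear, then the set of rational atoms in $\mathrm{Flex}(P,P_{co})$ is $\Sigma^0_4$.

**Structural recursion.** If queries may contain variables, the lower bound survives even for finite queries and a clause which only takes its arguments apart. Let $\mathcal F=\{\mathsf z,\mathsf s,\mathsf t\}$ with $\mathsf t$ unary, let $\mathbf G'$ be a fresh copy of $\mathbf G$, and consider the program

$$
\begin{array}{lcl}
q([B,\mathbf G,B',\mathbf G'|X],\ \mathbf K,\ N)&\leftarrow& q(X,Y,N)\\
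q([\_,\_,N|\_],\ \_,\ N)&\Leftarrow&
\end{array}
$$

The clause has no existential variables. The cofact is essentially the one used by Dagnino et al. for the maximum of a list. A *correct answer* to an atom is a ground substitution which sends it into the declarative semantics.

**Theorem 5.2 (Lower bound for structural recursion).** For this fixed program, whether a finite atom has a correct answer is $\Sigma^1_1$-complete. Some finite atom has correct answers, but no hyperarithmetical one.

**Regular semantics.** Finally, the semi-algorithm for the regular semantics cannot be replaced by a decision procedure, even when the clause and the query are fixed.

**Proposition 5.1.** For the clause $p(Y)\leftarrow p(\mathbf K)$, the set of cofacts for which flexible coSLD resolution succeeds on $p(\Omega)$ is $\Sigma^0_1$-complete.

## 6 Related work and conclusion

Over a finite signature, programs with coclauses define exactly the $\Sigma^1_1$ sets of terms. With a fresh binary symbol and a wrapped input, one fixed clause and one cofact suffice.

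Coinductive logic programming is due to Simon et al. (2006). Cofacts were introduced by Ancona et al. (2017) and generalised to coclauses by Dagnino et al. (2020), whose completeness proof builds on the theory of regular coinduction of Dagnino (2021). Ancona and Dovier (2015) proved that the coinductive semantics admits no complete computable operational semantics. On the complete Herbrand base, however, that semantics is reached after $\omega$ downward iterations of the inference operator (Lloyd 1987, Chapter 6). Each finite stage is decidable on rational atoms, which gives the $\Pi^0_1$ bound quoted in the Introduction.

High undecidability is known for programs with many clauses. Blair (1982) proved that greatest fixed points over finite terms can be $\Sigma^1_1$-complete. Since programs with coclauses can test finiteness of terms, mere $\Sigma^1_1$-hardness for *unrestricted* programs follows easily from his theorem, and we do not claim it as new. Marek et al. (1994) obtained non-hyperarithmetical stable models, using negation. Harel (1986) developed recurrence conditions as a source of $\Sigma^1_1$-hardness, and Theorem 5.2 uses the cofact as such a condition.

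The closest results concern the smallest inductive programs. Hanschke and Würtz (1993) proved undecidability for one binary clause, one fact and one goal. Devienne et al. (1994; 1996) proved Turing completeness of such programs and gave a universal one. Traversing a list at two speeds is an idea from this line of work. Simulating computation by unification goes back to Dwork et al. (1984), and our selectors are in the style of the encodings of Mairson (1990). These results concern finite computations and recursively enumerable sets. The new step here is the collapse to $\Omega$, which lets infinitely many finite computations certify one infinite proof tree of a ground query.

Some questions remain. Our normal form preserves the declarative semantics but not the regular one, and we do not know how small a normal form preserving both can be. We have not minimised $\mathbf K$, and do not claim that the bounds in Theorem 5.1(2,3) are tight. Finally, Dagnino et al. propose combining coclauses with structural resolution (see Komendantskaya and Li 2017). By Theorem 5.2, structural recursion and absence of existential variables do not guarantee computable answers, so a completeness theorem for that combination will need further hypotheses.

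## Appendix A Proofs

Throughout, $\kappa_0,\kappa_1,\ldots$ is the run under consideration, and *step $j$* is the move from $\kappa_{j-1}$ to $\kappa_j$.

### Universality

*Proof of Lemma 4.1.* Let $\kappa=(q,a_1\ldots a_h)$, and let $(c,q',b_1\ldots b_r)$ be the table entry for $q$ and $a=a_1$.

(1) Let $m=\mathbf K\theta$ and $m'=Y\theta$. Since $m\in\mathrm{Rep}(\kappa,v)$, we have $D\theta=v$ and $F\theta=[s_2,\ldots,s_h|E\theta]$, with $s_i$ an instance of $\mathit{sel}_{a_i}$.

Moreover, $\langle\mathbf T,R\rangle\theta$ is an instance of $\mathit{sel}_q$, so $R\theta=\mathbf r_q\theta$. Likewise, $\langle R,\langle F,E,D,Y\rangle\rangle\theta$ is an instance of $\mathit{sel}_a$, so $\langle F,E,D,Y\rangle\theta=\mathbf e_{q,a}\theta$. Comparing components gives $v=\lambda_c\theta$ and

$$m'=\langle \mathit{sel}_{q'}\theta,\ [s_2,\ldots,s_h,\mathit{sel}_{b_1}\theta,\ldots,\mathit{sel}_{b_r}\theta|E'\theta],\ E'\theta,\ \rho_c\theta\rangle .$$

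Take $v'=\rho_c\theta$.

(2) Write $m'=\langle s',[s_2,\ldots,s_h,t_1,\ldots,t_r|e],e,v'\rangle$. Choose $\theta$ on the variables of $\mathbf e_{q,a}$ so that

- $\mathit{sel}_{q'}\theta=s'$ and $\mathit{sel}_{b_i}\theta=t_i$;
- $E'\theta=e$, and $F'\theta$ is the second component of $m'$;
- $(\lambda_c,\rho_c)\theta=(v,v')$.

These choices concern disjoint sets of variables. Send the variables of the other entries to $\Omega$, and put $R\theta=\mathbf r_q\theta$ and $\langle F,E,D,Y\rangle\theta=\mathbf e_{q,a}\theta$. Then $Y\theta=m'$, $D\theta=v$ and $F\theta=[s_2,\ldots,s_h|E\theta]$. The two selector conditions in (1) hold by construction, so $m=\mathbf K\theta\in\mathrm{Rep}(\kappa,v)$.

(3) The terms $\mathbf K$ and $\mathit{rep}(\kappa,\Omega)$ are pure, so it suffices to send all variables to $\Omega$. Conversely, every subterm of $\Omega$ is $\Omega$. ∎

*Proof of Lemma 4.2.* On genuine cells, $\mathit{build}_f$ can change the stack $st$ into $st'$ only if $\langle st,st'\rangle$ is an instance of $\mathbf G_f$. Every such change is possible: take both slots equal to $\Omega$ and instantiate that component of the first tool accordingly. The claim follows by induction on $u$. Linearity ensures that the instances of the arguments of $u$ can be chosen independently. ∎

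*Proof of Lemma 4.3.* Let $A_0=\mathit{query}(x),A_1,\ldots$ be admissible, and let $y_i$ be the slot of the cell added between $A_{i-1}$ and $A_i$.

Fix $N\ge1$. By admissibility, $A_0\to\cdots\to A_N$ extends to a chain of some length $k\ge N$ ending in an instance $p(l,m_0)$ of $C_W$. The list $l$ consists of $k$ genuine cells followed by $[x|\Omega]$. Numbering cells from the left, cell $k+1$ has slot $x$, and cell $k+1-i$ has slot $y_i$ for $1\le i\le N$.

The second arguments of this chain, read backwards, satisfy $m_0\rhd\cdots\rhd m_k$, and $m_0\in\mathrm{Rep}(\kappa_0,\langle l,st\rangle)$ for some $st$. By Lemma 4.1(1), the first $k$ commands of the run can be executed from $\langle l,st\rangle$.

Cell $k+1$ is consumed at step $j=\lceil(k+1)/2\rceil\le k$, and all earlier steps consume genuine cells. The root of $x$ is in $\mathcal F$. Hence step $j$ executes $\mathit{out}$ with $x$ as its second slot, and $2j=k+1$.

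This step ends the block of a pair $(u,\sigma)\in W$. Let $d$ be the length of $\sigma$. By Lemma 4.2, $x$ is an instance of $u$, that is, $u=x{\restriction}d$. For $1\le e\le d$, step $j-e$ executes $\mathit{put}$ with $\underline{\sigma_e}$ on top of the stack. Its first cell has number $2(j-e)-1=k+1-(2e+1)$. Therefore

$$y_{2e+1}\text{ is an instance of }[\underline{\sigma_e}|\_]\qquad\text{whenever }1\le e\le d\text{ and }2e+1\le N.\tag{A.1}$$

Write $d_N$ and $j_N$ for the values obtained from $N$. We claim that $d_N\to\infty$. Fix $d$. By (A.1), all $N\ge2d+1$ with $d_N=d$ yield the same pair $(u,\sigma)$. Its block is emitted only once, so they yield the same $j_N$. Since $j_N>N/2$, there are only finitely many such $N$, which proves the claim.

Given $e\ge1$, choose $N\ge2e+1$ with $d_N\ge e$. By (A.1), the first element of $y_{2e+1}$ is a numeral, which we call $\underline{\alpha_e}$. Again by (A.1), $(x{\restriction}e,\alpha{\restriction}e)$ is a restriction of the pair obtained from $N$, so it belongs to $W$. Thus $\alpha$ is a witness, and it can be read off the chain. ∎

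*Proof of Lemma 4.4.* Let $\alpha$ be a witness, and let $g$ be $\mathbf G$ with all variables replaced by $\Omega$. Put $y_{2e+1}=[\underline{\alpha_e}|\Omega]$ for $e\ge1$, and $y_i=\Omega$ for all other $i\ge1$. Define

$$l_0=[x|\Omega],\qquad l_i=[y_i,g|l_{i-1}],\qquad A_i=p(l_i,\Omega).$$

Since $\Omega\rhd\Omega$, these atoms form a chain starting with $\mathit{query}(x)$. They are rational if $x$ is. It remains to show that each $A_i$ reaches an instance of $C_W$.

Fix $i$ and put $d=i+1$. Let $j$ be the step which ends the block of $(x{\restriction}d,\alpha{\restriction}d)$. The last building command of that block is at step $h=j-d-1$.

We choose $2h$ genuine cells for the first $h$ steps, starting from the stack $\Omega$.

- For $\mathit{idle}$, use slots $\Omega$ and tools $g$.
- For each earlier block, use Lemma 4.2 to build any instances of its terms. For its $\mathit{put}$ and $\mathit{out}$ commands, use matching slots and tools $g$. The stack returns to $\Omega$.
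- For the building part of the last block, use Lemma 4.2 to build $x$ and the numerals.

Let $l$ consist of these cells followed by $l_{2d+1}$. The first $h$ commands take $\langle l,\Omega\rangle$ to

$$\langle l_{2d+1},\ [\underline{\alpha_d},\ldots,\underline{\alpha_1},x|\Omega]\rangle .$$

Now $\mathit{put}$ takes $\langle l_{2e+1},[\underline{\alpha_e}|st]\rangle$ to $\langle l_{2e-1},st\rangle$. So the next $d$ commands lead to $\langle l_1,[x|\Omega]\rangle$. Since $l_1=[\Omega,g,x,\Omega|\Omega]$, the final $\mathit{out}$ leads to $\langle\Omega,\Omega\rangle=\Omega$.

By Lemma 4.1(3), $\Omega\in\mathrm{Rep}(\kappa_j,\Omega)$. Applying Lemma 4.1(2) backwards $j$ times gives

$$m_0\rhd\cdots\rhd m_j=\Omega,\qquad m_0\in\mathrm{Rep}(\kappa_0,\langle l,\Omega\rangle).$$

The list $l$ is $l_i$ prefixed by $k=2h+2d+1-i=2j-1-i$ genuine cells. As $j\ge i+1$, we have $k\ge j$. Extend the sequence by $m_{j+1}=\cdots=m_k=\Omega$, using $\Omega\rhd\Omega$. Adding the $k$ cells one at a time now gives a chain from $A_i=p(l_i,m_k)$ to $p(l,m_0)$, which is an instance of $C_W$. ∎

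### Optimality

*Proof of Theorem 5.1.* By unification, each $I_k$ is empty or is the set of ground instances of a rational atom computable from $k$. Every atom starting an admissible chain belongs to $I_k$ for infinitely many $k$.

(1) A finite atom has finitely many generalisations up to renaming. If it is in the semantics, then $I_k=I_{k'}$ for some $k<k'$. Since $I_{h+1}$ is determined by $I_h$, every $I_h$ with $h\ge k$ is included in

$$J=I_k\cup\cdots\cup I_{k'-1}=I_{k+1}\cup\cdots\cup I_{k'} .$$

Hence the semantics is included in $J$. Conversely, each atom of $I_{h+1}$ has a successor in $I_h$. So $J$ is a comodel included in $\mathrm{Ind}(P\cup P_{co})$, and therefore equals the semantics.

(2) Every ground atom has at most one successor. It therefore starts an admissible chain iff it belongs to infinitely many $I_k$. On rational atoms this is a $\Pi^0_2$ condition.

(3) Let $D$ be the number of nodes of the cofact. A *test* on a term or atom says that a given position exists and carries a given symbol. It is *shallow* if the position has length at most $D$. Following that position in a fixed term $t$ shows that a shallow test on $t\theta$ is either independent of $\theta$ or equivalent to a shallow test on the value of one variable. Since the cofact is linear, being an instance of it is a conjunction of at most $D$ shallow tests.

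Fix a rational ground atom $A$, and let $\mathcal C$ be the compact space of infinite chains $c=(c_i)_{i\ge0}$ starting from $A$. Put

$$O_{i,k}=\{c\in\mathcal C\mid c_i\in I_k\},\qquad O_i=\bigcup_kO_{i,k}.$$

The sets $O_i$ decrease, and $A$ is in the semantics iff $\bigcap_iO_i\ne\emptyset$. If $\mathcal C\neq\emptyset$, it is the set of ground instances $\gamma\eta$ of a most general chain $\gamma=(\gamma_i)$. This chain is obtained by unifying $A$ with the head of a copy of the clause, and the body of each copy with the head of a fresh one.

*Claim.* Each nonempty $O_{i,k}$ is defined by at most $D$ shallow tests on the values $\eta$ assigns to variables of $\gamma$.

Let $H$ and $H'$ be the first and last atoms of the most general chain of $k$ steps. Then $H\theta\in I_k$ iff $H'\theta'$ is an instance of the cofact for some $\theta'$ agreeing with $\theta$ on the variables of $H$. The condition on $\theta'$ is a conjunction of at most $D$ shallow tests, each on one variable. The tests on variables outside $H$ are jointly satisfiable, because $I_k\neq\emptyset$, and can be dropped. Finally, $\gamma_i=H\tau$ for some $\tau$. Each remaining test, on a term $(Z\tau)\eta$, is independent of $\eta$ or is a shallow test on one variable of $\gamma_i$. This proves the claim.

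A *cylinder* is a subset of $\mathcal C$ defined by finitely many tests on atoms of the chain. Cylinders are clopen and form a basis. A test on a variable of $\gamma$ is also a test on the chain, so each $O_i$ is open by the claim. We show that $\bigcap_iO_i\ne\emptyset$ iff

$$\text{there is a nonempty cylinder }\mathcal Z\text{ in which every }O_i\text{ is dense.}\tag{A.2}$$

The Baire category theorem gives one direction. For the other, let $\gamma\eta\in O_{i,k_i}$ for every $i$, and let $V_i$ be the set of at most $D$ variables tested by $O_{i,k_i}$.

By the sunflower lemma, there are an infinite set $J\subseteq\mathbb N$ and a set $V$ such that $V_i\cap V_j=V$ for all distinct $i,j\in J$. (Use induction on $D$. If some variable lies in infinitely many sets, keep those sets and remove the variable. Otherwise choose pairwise disjoint sets greedily.) Let $\mathcal Z$ be the cylinder of the chains $\gamma\eta'$ such that $\eta'$ agrees with $\eta$ up to depth $D$ on the variables in $V$.

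Fix $i$, a cylinder $\mathcal Z'$ and a chain $\gamma\eta'\in\mathcal Z\cap\mathcal Z'$. Membership in $\mathcal Z\cap\mathcal Z'$ depends on finitely many variables. Choose $j\in J$ with $j\ge i$ such that $V_j\setminus V$ contains none of them, and change $\eta'$ to agree with $\eta$ on $V_j\setminus V$. The resulting chain is still in $\mathcal Z\cap\mathcal Z'$, and it passes the tests of $O_{j,k_j}\subseteq O_i$. This proves (A.2).

Condition (A.2) can be written as

$$\exists\mathcal Z\ \big(\mathcal Z\ne\emptyset\ \wedge\ \forall i\,\forall\mathcal Z'\,(\mathcal Z\cap\mathcal Z'\ne\emptyset\Rightarrow\exists k\ \ \mathcal Z\cap\mathcal Z'\cap O_{i,k}\ne\emptyset)\big).$$

All the sets mentioned are effectively closed subsets of the compact space of sequences of ground atoms, uniformly in $A$ and the other parameters. By König's lemma, their nonemptiness is $\Pi^0_1$. Hence (A.2) is $\Sigma^0_4$. ∎

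### Variants

*Proof of Theorem 5.2.* The upper bound follows as in Theorem 4.1. For the lower bound, take a computable subtree of $\mathbb N^*$. To each nonempty node $\sigma=\sigma_1\ldots\sigma_d$ associate the linear term

$$u_\sigma=\mathsf s^{\sigma_1+1}\mathsf t\cdots\mathsf s^{\sigma_d+1}\mathsf t(Z).$$

A ground term is an instance of infinitely many $u_\sigma$ iff it is the code $\mathsf s^{\alpha_1+1}\mathsf t\,\mathsf s^{\alpha_2+1}\mathsf t\cdots$ of an infinite branch $\alpha$.

Let $\kappa_0$ emit each word $\mathit{code}(u_\sigma)\,\mathit{out}$ once, and otherwise only $\mathit{idle}$. Consider the finite atom

$$q\big(L,\ \mathit{rep}(\kappa_0,\langle L,S\rangle),\ \mathsf s(N)\big).$$

Both claims follow from Kleene's results once we show that the values of its third argument under correct answers are exactly the codes of infinite branches. Successors are unique in this program, so a ground atom is true iff its chain is infinite and meets the cofact infinitely often.

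Suppose that an instance $q(l,m_0,y)$ is true. Then $l$ is an infinite list of genuine cells, and the second arguments along the chain satisfy $m_0\rhd m_1\rhd\cdots$. By Lemma 4.1(1), all commands of the run are executed on $l$. The atom reached after $j$ steps of the chain is an instance of the cofact iff the second slot consumed at step $j+1$ is $y$. Since $y$ has root $\mathsf s$, that step executes $\mathit{out}$. By Lemma 4.2, $y$ is an instance of the corresponding $u_\sigma$. This happens infinitely often, so $y$ codes a branch.

Conversely, let $y$ code a branch. Using Lemma 4.2, choose an infinite list $l$ of genuine cells on which all commands can be executed from the stack $\Omega$, building $y$ whenever it is an instance of the current $u_\sigma$. Let $v_0,v_1,\ldots$ be the resulting data. By Lemma 4.1(2), there are arbitrarily long sequences $m_0\rhd\cdots\rhd m_k$ with $m_j\in\mathrm{Rep}(\kappa_j,v_j)$. The relation $\rhd$ and the sets $\mathrm{Rep}(\kappa_j,v_j)$ are closed, being continuous images of compact spaces. By compactness there is an infinite such sequence. The chain of $q(l,m_0,y)$ is then infinite and meets the cofact infinitely often. ∎

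*Proof of Proposition 5.1.* Since $\Omega\rhd\Omega$, the set $\{p(\Omega)\}$ is a finite comodel. Resolution therefore succeeds iff $p(\Omega)\in\bigcup_kI_k$, which is a $\Sigma^0_1$ condition.

Given a Turing machine, let $\kappa_0$ emit a single $\mathit{out}$ if that machine halts, and $\mathit{idle}$ at all other steps. Take the cofact $p(\mathit{rep}(\kappa_0,\langle L,[\mathsf z|S]\rangle))$. By Lemma 4.1, resolution succeeds iff some finite prefix of the emitted commands takes a ground instance of $\langle L,[\mathsf z|S]\rangle$ to $\Omega$.

If the Turing machine does not halt, $\mathsf z$ stays on the stack, so this is impossible. If $\mathit{out}$ is emitted at step $j$, put $S=\Omega$, and let $L$ be the infinite list whose elements are all $\Omega$, except for $\mathsf z$ in the slot of cell $2j$. After step $j$ the datum is $\Omega$. ∎
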